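# Identifying Joint Effects from Single-variable Interventions when Hidden Confounders Modify the Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Saengkyongam and Silva (2020) showed that observational data and single-variable experiments identify the mean effect of a joint intervention when the noise is additive and Gaussian. In that model, all units share the same structural equations up to intercepts. We prove identifiability in a nonparametric class in which each unit has its own nonlinear equations and the hidden confounding changes with the doses. The class contains all nonsingular models whose equations are jointly Gaussian continuous random functions. It also allows non-Gaussian noise, unknown monotone confounding functions and binary treatments. Every joint interventional distribution is identified, with no genericity condition. We characterize exactly what each experiment reveals, deduce that the class is maximal among monotone models, and show that none of the data regimes can be omitted.

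## 1 MOTIVATION & CONTRIBUTION

The number of combinations of $K$ treatments grows exponentially with $K$, so most combinations will never be tested. Experiments on one treatment at a time are far cheaper. Saengkyongam and Silva (2020, Theorem 1) proved that these experiments, together with observational data, determine $\mathbb E[Y\mid do(X_1,\dots,X_K)]$ in the model

$$X_k=f_k(X_1,\dots,X_{k-1})+U_k,\qquad Y=f_Y(X_1,\dots,X_K)+U_Y,\qquad U\sim\mathcal N(0,\Sigma).\tag{1}$$

In (1), moving from one combination of doses to another changes the outcome of every unit by the same amount. A hidden confounder can raise a patient's baseline, but it cannot make her respond more strongly. Yet a common source of confounding is that treatments are given to those expected to benefit.

**Example 1.** The expression levels of two genes and a phenotype satisfy

$$X_1=U_1,\qquad X_2=(1+H_1)\sin X_1+U_2,\qquad Y=(1+H_2)X_1X_2+H_3X_1^2+U_Y .$$

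The six hidden variables are jointly Gaussian with an unknown nonsingular covariance. The synergy $1+H_2$ varies between cells and is correlated with their natural expression levels. The analyst does not know the functional forms. This system lies outside (1) and outside the additive model of Kekić et al. (2025). Theorem 1 below covers it.

**Contribution:** We relax both the additive-noise assumption and the Gaussian assumption in (1), while using the same data.

- Theorem 1 identifies the full distribution under any joint intervention. It needs experiments only on the variables involved, and only at doses near the target.
- Theorem 2 gives a necessary and sufficient condition for two models with monotone confounding to produce the same data.
- The identified class is maximal among these models (Corollary 1). All $K+1$ regimes are needed, including the observational one (Proposition 1).
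- For Gaussian random equations, the mean joint effect has a closed form (Corollary 2).

## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Structural Causal Models:** We use recursive structural causal models (SCMs; Pearl, 2009),

$$V_j=f_j(V^{j-1},U),\qquad j=1,\dots,n,\tag{2}$$

where $V^{j}=(V_1,\dots,V_j)$. The hidden variable $U$ describes the unit, may have any dimension, and enters every equation. The intervention $do(V_S=v_S)$ replaces the equations indexed by $S$ with constants.

**Potential Values:** For a fixed vector $v$, put

$$Z_j(v)=f_j(v^{j-1},U).$$

This is the value that $V_j$ would take if its predecessors were set to $v^{j-1}$. Hidden confounding appears as dependence between the coordinates of $Z(v)=(Z_1(v),\dots,Z_n(v))$.

### 2.2 RELATED WORK

**Joint Effects from Smaller Experiments:** Lee et al. (2019) characterize identification from arbitrary experiments when only a graph is assumed. Our problem requires more than a graph, as Saengkyongam and Silva (2020) showed.

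The closest later result is that of Kekić et al. (2025). They assume $Y=\sum_k f_k(X_k,C_k)+U_Y$ with independent confounders $C_k$, one per treatment. This permits heterogeneous effects and general noise. It excludes interactions between treatments in the outcome, and also confounding between treatments. We allow both, at the price of a monotone structure that they do not need, so the two classes are not nested.

Jeunen et al. (2022) and Elahi et al. (2024) keep additive Gaussian noise and use joint experiments as input. Bravo-Hermsdorff et al. (2023) generalize across regimes using a known factorization.

**Models of Confounding:** We describe confounding through the dependence of a potential value on the natural values of the treatments. This device comes from control functions (Garen, 1984; Florens et al., 2008) and selection bias functions (Robins et al., 2000). Chernozhukov et al. (2024) use local Gaussian copulas for a related purpose, with one treatment and an instrument.

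**Proof Techniques:** Recovering a monotone function by matching quantiles goes back to Matzkin (2003), and Evdokimov (2010) combines it with conditional deconvolution in panel data. Our step for binary treatments is the standard decomposition used for the effect of treatment on the treated (Pearl, 2009). Lemma 1 is an elementary formula of Kac–Rice type (Azaïs and Wschebor, 2009).

Two further difficulties arise here. The law of the hidden argument of each monotone function is unknown, and so is the direction of monotonicity. We recover the first recursively and show that the data always determine the second.

## 3 PROBLEM SETTING

Let $K\ge2$ and $n=K+1$, and let $V=(X_1,\dots,X_K,Y)$ follow (2). The first $b$ variables are binary and the others are real, where $0\le b\le n$. Integrals over binary coordinates are sums, and $\{0,1\}$ has the discrete topology.

The data are the observational distribution of $V$ and its distributions under $do(X_k=a)$. We call $a$ the *dose*. The target is the distribution of $V$ under $do(X_S=x_S)$, for $S\subseteq\{1,\dots,K\}$. It is *identified* in a class of models if any two members that agree on the data agree on the target.

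## 4 UNIDENTIFIABILITY UNDER UNCONSTRAINED CONFOUNDING

Three examples show what must be excluded. In each, $X_1=U_1$ and $X_2=U_2$, where $(U_1,U_2)$ is standard bivariate Gaussian with correlation $\rho\in(-1,1)$. The variable $\varepsilon$ is an independent standard Gaussian.

**(a) Interacting confounders.** Let

$$Y=c\,(U_1-X_1)(U_2-X_2)+\varepsilon .$$

In every available regime one of the two factors vanishes, so the data do not depend on $c$. The joint effect is $c(\rho+x_1x_2)$.

**(b) Non-monotone confounding.** Let $\rho\neq0$ and

$$Y=\varepsilon\pm(U_1-\rho X_2)\big\{(U_1-\rho X_2)^2-(X_1-\rho X_2)^2\big\}.$$

The second term vanishes unless $X_1$ is intervened on. Under $do(X_1=a)$, it is an odd function of $U_1-\rho U_2$, which is symmetric and independent of $(X_2,\varepsilon)$. Both signs therefore give the same data. Under $do(X_1=0,X_2=1)$, the means are $\mp3\rho$.

**(c) A binary variable after real ones.** Let $\rho=0$, $A=1+X_1^2+X_2^2$ and

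$$Y=\mathbf 1\{\varepsilon\le A+\gamma_1(U_1-X_1)+\gamma_2(U_2-X_2)\}.$$

If $\gamma_1=\gamma_2=0$, the conditional probability of $Y=1$ is $\Phi(A)$ in every regime. Now take $\gamma_k=-2AX_k/(A^2-X_k^2)$ and put $t_k=-\gamma_kX_k\ge0$. Since $A+t_k=A\sqrt{1+\gamma_k^2}$, the probability is still $\Phi(A)$ in the three available regimes. Under a joint intervention it is

$$\Phi\left(\frac{A+t_1+t_2}{\sqrt{1+\gamma_1^2+\gamma_2^2}}\right),\qquad (A+t_1+t_2)^2=A^2(1+\gamma_1^2+\gamma_2^2)+2t_1t_2 .$$

This exceeds $\Phi(A)$ whenever $x_1x_2\ne0$.

## 5 PROPOSED APPROACH

We model the law of $Z(v)$ separately at each $v$. For a real variable, assume

$$h_j\big(v;Z_j(v)\big)=\Psi_j\big(v;Z^{j-1}(v)\big)+\varepsilon_j(v),\tag{3}$$

where $\varepsilon_j(v)$ is independent of $Z^{j-1}(v)$ and has density $g_j(v;\cdot)$. For a binary variable, assume

$$P\big(Z_j(v)=1\mid Z^{j-1}(v)=z\big)=G_j\big(\alpha_j(v)+\Psi_j(v;z)\big).\tag{4}$$

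The functions $h_j,g_j,\alpha_j,\Psi_j$ depend on $v$ only through $v^{j-1}$. We call $h_j$ the *link* and $\Psi_j$ the *confounding function*.

We normalize $\Psi_1=0$ and $\Psi_j(v;v^{j-1})=0$, absorbing the constant into $h_j$, $g_j$ or $\alpha_j$. For $k<j$, the *$k$-th axis restriction* of $\Psi_j$ is

$$\psi_{jk}(v;s)=\Psi_j(v;v_1,\dots,v_{k-1},s,v_{k+1},\dots,v_{j-1}),\qquad\text{so that }\psi_{jk}(v;v_k)=0 .$$

Define the kernel

$$q_j(v;y\mid\theta)=h_j'(v;y)\,g_j\big(v;h_j(v;y)-\theta\big)$$

for real variables, where the prime is the derivative in $y$. For binary variables, let $q_j(v;\cdot\mid\theta)$ be the Bernoulli law with parameter $G_j(\alpha_j(v)+\theta)$. Then $Z^j(v)$ has density

$$\pi_j(v;z)=\prod_{i\le j}q_i\big(v;z_i\mid\Psi_i(v;z^{i-1})\big).\tag{5}$$

### 5.1 MAIN ASSUMPTIONS

1. (Regularity) Each $f_j(\cdot,u)$ is continuous. Each $h_j(v;\cdot)$ is a bijection of $\mathbb R$. The functions $h_j,h_j',g_j,\Psi_j$ are jointly continuous, with $h_j'>0$ and $g_j>0$, and $\sup_t g_j(v;t)$ is locally bounded in $v$. Each $G_j$ is an increasing bijection from $\mathbb R$ to $(0,1)$.
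2. (Known order and scale) The causal order and the $G_j$ are known. For each real variable, one of $h_j$ and $g_j$ is known, and the other may be unknown.
3. (Complete noise) If $\nu$ is a finite signed measure and $g_j(v;\cdot)*\nu$ vanishes on a nonempty open interval, then $\nu=0$.
4. (Monotone confounding) If $X_k$ is real, then $\psi_{jk}(v;\cdot)$ is strictly increasing, strictly decreasing or identically zero. Which case holds is unknown and may change with $j$, $k$ and $v$.
5. (Separable confounding) $\Psi_j(v;z)=\sum_{k<j}\psi_{jk}(v;z_k)$.

Assumptions 4 and 5 concern only the hidden argument $z$. The doses $v$ may interact with one another and with each $z_k$, and dose-response curves need not be monotone.

Assumption 3 holds if $g$ extends to a bounded holomorphic function on a strip around $\mathbb R$ and its Fourier transform $\hat g$ is nonzero on a dense set. Indeed, $g*\nu$ is then analytic, so it vanishes everywhere if it vanishes on an interval. This gives $\hat g\hat\nu=0$, hence $\nu=0$. Examples include the Gaussian, logistic, Gumbel and Student-$t$ densities, finite Gaussian mixtures, and any compactly supported law convolved with a Gaussian.

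Every choice of $(h_j,g_j,G_j,\alpha_j,\Psi_j)$ with the regularity in Assumption 1 is realized by an SCM. Let $U$ consist of independent uniform variables $R_j$, and let $Z_j(v)$ be the $R_j$-quantile of $q_j(v;\cdot\mid\Psi_j(v;Z^{j-1}(v)))$. For real variables these quantiles are continuous in $v$, because the distribution functions are jointly continuous and strictly increasing. Binary variables depend only on binary coordinates.

Two subclasses satisfy all five assumptions automatically.

**Gaussian random equations.** Suppose that $f_1(\cdot,U),\dots,f_n(\cdot,U)$ are jointly Gaussian processes with continuous paths, and that each $Z(v)$ has a nonsingular covariance. Means and covariances are then continuous in $v$. Regressing $Z_j(v)$ on $Z^{j-1}(v)$ gives (3) with the identity link, Gaussian $g_j$, and

$$\Psi_j(v;z)=\sum_{k<j}\beta_{jk}(v)(z_k-v_k).$$

This covers Example 1. Model (1) is the special case in which the randomness of each equation is only an intercept.

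**Dose-dependent Gaussian copulas.** Suppose that $Z(v)$ has unknown positive, jointly continuous marginal densities, and a Gaussian copula whose unknown correlation matrix is nonsingular and continuous in $v$. Assume continuous paths as before. Regressing the normal scores gives (3) with $g_j=\mathcal N(0,1)$ and an unknown link. The confounding function is affine in the earlier normal scores, so it is monotone and separable.

### 5.2 MODEL IDENTIFICATION

**Theorem 1 (Identifiability of joint interventional distributions).**
*Suppose that Assumptions 1–5 hold. Let $S\subseteq\{1,\dots,K\}$, and for each $k\in S$ let $O_k$ be an open set of doses of $X_k$. The observational distribution and the distributions under*

$$do(X_k=a),\qquad k\in S,\ a\in O_k,$$

*identify the distribution of $V$ under $do(X_S=x_S)$ for every $x_S\in\prod_{k\in S}O_k$.*

*If all single-variable interventions are available, then all joint interventional distributions are identified, and so is the law of $Z(v)$ for every $v$.*

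This contains the theorem of Saengkyongam and Silva, read with continuous equations and a nonsingular covariance of the treatment noise, which their proof inverts. Some such conditions are needed. Without continuity, $f_Y$ can be changed at one point without changing the data. With $\Sigma=0$ and $f_1=f_2=0$, the data say nothing about $c$ in $f_Y=cx_1x_2$. If $\Sigma$ is singular only through $U_Y$, adding independent standard Gaussian noise to $Y$ reduces the problem to our setting.

Theorem 1 follows from an exact description of the data, which does not need separability.

**Theorem 2 (What each regime reveals).**
*Let $\mathcal M$ and $\tilde{\mathcal M}$ satisfy Assumptions 1–4, with the same known components.*

*(i) They have the same observational distribution if and only if $q_j=\tilde q_j$ for all $j$.*

*(ii) Suppose that this holds, and let $O$ be an open set of doses of $X_k$. They have the same distribution under $do(X_k=a)$ for all $a\in O$ if and only if $\psi_{jk}(v;\cdot)=\tilde\psi_{jk}(v;\cdot)$ for all $j>k$ and all $v$ with $v_k\in O$.*

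The idea is as follows. In the experiment on $X_k$, conditioning on the other predecessors of $V_j$ fixes all their potential values. Only the overridden value $Z_k(v)$ stays random. Deconvolution reveals the law of its image under $\psi_{jk}$, while its own law is known from the earlier equations.

We need three lemmas. The first justifies conditioning on equations that are themselves random.

**Lemma 1.** *Under Assumption 1, let $S\subseteq\{1,\dots,j\}$ and $F=\{1,\dots,j\}\setminus S$. Under $do(V_S=v_S)$, the vector $V_F$ has density*

$$p_j^S(v)=\int\pi_j\big(v;(z_S,v_F)\big)\,dz_S\tag{6}$$

*at $v_F$. This function is positive and jointly continuous in $(v_S,v_F)$.*

*Proof.* Let $d(v;z_F)=\int\pi_j(v;z)\,dz_S$, which is the density of $Z_F(v)$. Split (5) into the factors indexed by $S$ and those indexed by $F$.

The first product is a probability density in $z_S$, as one sees by integrating from the last index to the first. It is pointwise continuous in $(v,z_F)$, hence continuous in $L^1$ by Scheffé's lemma. The second product is continuous, and is bounded uniformly in $z_S$ when $(v,z_F)$ stays in a compact set. Thus $d$ is positive and jointly continuous.

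Split $F$ into its binary part $F_0$ and its real part $F_1$. Fix $v_S$ and $v_{F_0}$, and write $v[w]$ for the vector with $v_{F_1}=w$. Since the binary variables come first, the event

$$E=\{Z_i(v)=v_i\text{ for all }i\in F_0\}$$

does not depend on $w$. By induction along the order, it is the event that $V_{F_0}=v_{F_0}$ under the intervention. This proves the lemma if $F_1$ is empty.

Otherwise, define for each value of $U$ the map

$$T(w)=w-Z_{F_1}(v[w]).$$

Its $i$-th coordinate is $w_i$ minus a continuous function of earlier coordinates. Hence $T$ is a homeomorphism, and it preserves Lebesgue measure by Fubini's theorem. On $E$, the intervened system has the solution $V_{F_1}=T^{-1}(0)$.

Let $\phi$ be continuous with compact support, and let $\kappa_\delta$ be the uniform density on $[-\delta,\delta]^{F_1}$. Then

$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_E\int\phi(T^{-1}(t))\,\kappa_\delta(t)\,dt\Big]
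&=\int\phi(w)\,\mathbb E\big[\mathbf 1_E\,\kappa_\delta(T(w))\big]\,dw\\
&=\iint\phi(w)\,\kappa_\delta(t)\,d\big(v[w];(v_{F_0},w-t)\big)\,dt\,dw .
\end{aligned}
$$

As $\delta\to0$, the left side tends to $\mathbb E[\mathbf 1_E\,\phi(V_{F_1})]$ by bounded convergence. The right side tends to $\int\phi(w)\,p_j^S(v[w])\,dw$ by uniform continuity on compact sets. ∎

Fix $k$. For $j\ge k$, put

$$\lambda_j(v^j;s)=q_k(v;s\mid0)\prod_{k<i\le j}q_i\big(v;v_i\mid\psi_{ik}(v;s)\big).\tag{7}$$

This function is positive and integrable in $s$. Lemma 1 and the normalization of $\Psi_i$ give

$$p_j^{\varnothing}(v)=\prod_{i\le j}q_i(v;v_i\mid0),\qquad p_j^{\{k\}}(v)=\prod_{i<k}q_i(v;v_i\mid0)\int\lambda_j(v^j;s)\,ds .\tag{8}$$

After normalization, $\lambda_j$ is the conditional density of the overridden value of $X_k$. The next lemma shows that its median cannot equal the dose throughout any nonempty open set.

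**Lemma 2.** *Under Assumptions 1 and 3, let $X_k$ be real. For each $j\ge k$, the function*

$$B_j(v^j)=\int\operatorname{sign}(s-v_k)\,\lambda_j(v^j;s)\,ds$$

*is nonzero on a dense set of $v^j$.*

*Proof.* We use induction on $j$. For fixed $v^{k-1}$,

$$B_k(v^k)=1-2\int_{-\infty}^{v_k}q_k(v;s\mid0)\,ds$$

is strictly decreasing in $v_k$. This proves the case $j=k$.

Let $j>k$, so that $V_j$ is real. Fix $v^{j-1}$ with $B_{j-1}(v^{j-1})\ne0$. Let $\nu$ be the image of the finite signed measure

$$\operatorname{sign}(s-v_k)\,\lambda_{j-1}(v^{j-1};s)\,ds$$

under $\psi_{jk}(v;\cdot)$. Its total mass is $B_{j-1}(v^{j-1})$, so $\nu\neq0$. By (7),

$$B_j(v^{j-1},y)=h_j'(v;y)\,\big(g_j(v;\cdot)*\nu\big)\big(h_j(v;y)\big).$$

By Assumption 3, this is nonzero for a dense set of $y$. The admissible $v^{j-1}$ are dense by the induction hypothesis, which completes the step. ∎

**Lemma 3.** *Let $N$ have a positive density on $\mathbb R$, and suppose that $P(N>a)\ne P(N<a)$. Let $\psi$ and $\tilde\psi$ be continuous and vanish at $a$, and let each be strictly monotone or identically zero. If $\psi(N)$ and $\tilde\psi(N)$ have the same law, then $\psi=\tilde\psi$.*

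*Proof.* The probability $P(\psi(N)>0)$ equals $0$, $P(N>a)$ or $P(N<a)$ according as $\psi$ is zero, increasing or decreasing. These three numbers are distinct, so $\psi$ and $\tilde\psi$ are of the same type. In the increasing case, both $\psi(s)$ and $\tilde\psi(s)$ equal the quantile of the common law at level $P(N\le s)$. In the decreasing case, apply this to $-\psi$ and $-\tilde\psi$. ∎

*Proof of Theorem 2.* Both "if" statements follow from (8). For the converses, note that the densities in (8) are continuous, so equal distributions have equal densities at every point.

**Identifying the kernels.** The observational distribution determines

$$q_j(v;v_j\mid0)=p_j^\varnothing(v)/p_{j-1}^\varnothing(v),\qquad p_0^\varnothing=1 .$$

For a binary variable, this gives $G_j(\alpha_j(v))$, hence $\alpha_j(v)$. For a real variable, the distribution function of $q_j(v;\cdot\mid0)$ is $\Gamma\circ h_j(v;\cdot)$, where $\Gamma$ is the distribution function of $g_j(v;\cdot)$. Both maps are invertible and one is known, so the other is determined. Thus $q_j(v;\cdot\mid\theta)$ is determined for every $\theta$. This proves (i).

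**Isolating one axis restriction.** We prove (ii) by induction on $j>k$. Suppose that $\psi_{ik}=\tilde\psi_{ik}$ whenever $k<i<j$ and $v_k\in O$. This is vacuous for $j=k+1$.

Fix $v^{j-1}$ with $v_k\in O$. By (7), the two models share $\lambda_{j-1}(v^{j-1};\cdot)$. Let $N$ have density proportional to this function. Computing $p_j^{\{k\}}/p_{j-1}^{\{k\}}$ from (8) in both models gives

$$\mathbb E\,q_j\big(v;y\mid\psi_{jk}(v;N)\big)=\mathbb E\,q_j\big(v;y\mid\tilde\psi_{jk}(v;N)\big)\qquad\text{for all }y.\tag{9}$$

**Identifying $\psi_{jk}$ for binary $X_k$.** The terms with $N=v_k$ cancel from (9), since both functions vanish there. The value $1-v_k$ has positive probability, so

$$q_j\big(v;\cdot\mid\psi_{jk}(v;1-v_k)\big)=q_j\big(v;\cdot\mid\tilde\psi_{jk}(v;1-v_k)\big).$$

The map $\theta\mapsto q_j(v;\cdot\mid\theta)$ is injective. For binary $V_j$ this holds because $G_j$ is injective, and for real $V_j$ because a probability density cannot be periodic. Hence $\psi_{jk}(v;\cdot)=\tilde\psi_{jk}(v;\cdot)$.

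**Identifying $\psi_{jk}$ for real $X_k$.** Now $V_j$ is also real. Let $\tau$ and $\tilde\tau$ be the laws of $\psi_{jk}(v;N)$ and $\tilde\psi_{jk}(v;N)$. Dividing (9) by $h_j'(v;y)$ gives

$$g_j(v;\cdot)*(\tau-\tilde\tau)=0\quad\text{on }\mathbb R .$$

Thus $\tau=\tilde\tau$ by Assumption 3.

If $B_{j-1}(v^{j-1})\neq0$, then Assumption 4 and Lemma 3 with $a=v_k$ give $\psi_{jk}(v;\cdot)=\tilde\psi_{jk}(v;\cdot)$. By Lemma 2, such points are dense in the open set $\{v^{j-1}:v_k\in O\}$. Continuity in $v$ extends the equality to the whole set, which completes the induction. ∎

*Proof of Theorem 1.* By Theorem 2, the data determine every kernel $q_j$. They also determine $\psi_{jk}(v;\cdot)$ whenever $k\in S$, $j>k$ and $v_k\in O_k$.

Apply (6) with $j=n$ and $v_S=x_S$. In the integrand, $z_k=v_k$ for every $k\notin S$. Assumption 5 and $\psi_{ik}(v;v_k)=0$ therefore give

$$\Psi_i(v;z^{i-1})=\sum_{k\in S,\ k<i}\psi_{ik}(v;z_k).$$

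Every factor of the integrand is thus determined, and so is $p_n^S$. If all experiments are available at all doses, then every $\Psi_i$ is determined everywhere, and (5) gives the law of $Z(v)$. ∎

### 5.3 SHARPNESS

In Section 4, example (a) satisfies Assumptions 1–4, and example (b) satisfies Assumptions 1–3 and 5. Hence neither separability nor monotonicity can be dropped. Example (c) shows that binary variables cannot be placed freely after real ones, even when the confounding is linear and Gaussian.

A stronger statement holds for separability.

**Corollary 1 (Maximality).**
*Every model satisfying Assumptions 1–4 has the same observational and single-variable interventional distributions as some model satisfying Assumptions 1–5. Consequently, if such a model can be added to the class of Theorem 1 without losing identifiability, then all its interventional distributions coincide with those of a model already in the class.*

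*Proof.* Keep the kernels, and replace each $\Psi_j(v;z)$ with $\sum_k\psi_{jk}(v;z_k)$. The construction in Section 5.1 gives an SCM with these components. It satisfies Assumptions 1–5 and has the same axis restrictions, so it produces the same data by Theorem 2. In an identifiable class containing both models, they must agree under every intervention. ∎

**Proposition 1 (Every regime is needed).**
*For every $K\ge2$, omitting any one of the $K+1$ regimes makes $\mathbb E[Y\mid do(X_1,\dots,X_K)]$ unidentifiable, even for Gaussian random equations.*

*Proof.* Let $X_i=U_i$, where $U_1,\dots,U_K,\varepsilon$ are independent standard Gaussians.

The outcomes $Y=\varepsilon$ and $Y=\varepsilon+U_k-X_k$ agree in every available regime except the experiment on $X_k$. Their joint effects are $0$ and $-x_k$.

For the observational regime, compare

$$Y=\varepsilon\pm\Big[\prod_iX_i+\sum_k(U_k-X_k)\prod_{i\ne k}X_i\Big].$$

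Under $do(X_k=a)$, the bracket equals $U_k\prod_{i\ne k}X_i$. This is symmetric given the observed treatments, so the two signs agree in all $K$ experiments. Their joint effects are $\pm(1-K)\prod_ix_i$. ∎

### 5.4 MODEL ESTIMATION

**Likelihood:** Equation (8) gives the likelihood of each record and needs at most a one-dimensional integral. Suppose that the doses are drawn independently of $U$ from laws with full support. By continuity and Theorem 2, the Kullback–Leibler divergence summed over regimes then vanishes, within Assumptions 1–5, only at the true kernels and confounding functions.

**Closed Form:** For Gaussian random equations, let $\mu(x)$ and $\Omega(x)$ be the mean and inverse covariance of $Z^K(x)$. Both are identified by Theorem 1. Put

$$u=x-\mu(x),\qquad r_k=\frac{(\Omega(x)u)_k}{\Omega_{kk}(x)}.$$

Let $m_0(x)$ be the regression of $Y$ on the treatments in the observational regime. Let $m_k(x)$ be the same regression under $do(X_k=x_k)$. Both are computed from the continuous densities (8).

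**Corollary 2 (Mean effect for Gaussian random equations).**
*On the open dense set where all $r_k\neq0$,*

$$\mathbb E[Y\mid do(X=x)]=m_0(x)+\sum_{k=1}^K\frac{u_k}{r_k}\,\big(m_k(x)-m_0(x)\big).\tag{10}$$

*The remaining values follow by continuity.*

*Proof.* Write

$$\mathbb E[Z_n(x)\mid Z^K(x)=z]=c+\sum_k\beta_k(z_k-x_k),$$

where $c$ and $\beta$ depend on $x$. Lemma 1 gives $m_0=c$.

Given $Z_i(x)=x_i$ for all treatments $i\ne k$, the variable $Z_k(x)$ is Gaussian with mean $x_k-r_k$. Lemma 1 therefore gives $m_k=c-\beta_kr_k$. The joint effect is $c-\sum_k\beta_ku_k$, which yields (10).

Finally, $r_k\neq0$ exactly when the function $B_K$ associated with $X_k$ is nonzero. This set is open, and it is dense by Lemma 2. A finite intersection of open dense sets is open and dense. ∎

If the treatments are not confounded with one another, then $\Omega$ is diagonal and all weights in (10) equal one. The formula becomes $\sum_km_k-(K-1)m_0$, an identity that also follows from the decomposition of Kekić et al. (2025) in their model. The weights $u_k/r_k$ are the correction for shared confounders.

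## 6 DISCUSSION

Single-variable experiments can determine joint effects even when treatments interact, share hidden causes, and act differently on different units. Under monotone confounding, the observational regime reveals the kernels, and each experiment reveals exactly one axis of each confounding function. Separability assembles these axes into every joint intervention.

The results concern identification, and we make no finite-sample claims. Deconvolution can be ill-conditioned, and the weights in (10) can be large near $r_k=0$. Corollary 1 also shows that, given Assumptions 1–4, separability cannot be tested from the available data. The class does not include every dependent non-Gaussian noise law. Rates of estimation and the case of an unknown causal order remain open for this class.
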